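# Universally Optimal Exact Differentiation: One First-Order Differentiator for All Noise Amplitude Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal differentiation of a signal with a known bound $L$ on its second derivative is studied for measurement noise that need not be bounded. A noise class may be specified by any upper restrictions on how long the noise exceeds each amplitude level. Examples are bounded noise, noise of bounded $L^p$ norm, and noise with outliers of arbitrary height. A single robust exact differentiator, given no information about the noise, is shown to attain the least worst-case error of all causal exact differentiators for every such class simultaneously. For noise bounded by $N$ except during a total time $\delta$, this error is $2\sqrt{2NL}+2L\delta$. For bounded noise, the convergence time exceeds that of the known optimal differentiator by a factor that may be chosen arbitrarily close to one, and some increase is proved to be necessary. The continuous-time differentiator is defined by an optimization over the signal class. For sampled measurements, a finitely computable differentiator attains the least worst-case error of all quasi-exact differentiators, for every noise bound and every number of outliers up to a design limit.

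**Keywords:** Differentiation, optimal worst-case accuracy, unbounded noise, outliers, Landau–Kolmogorov inequalities

## 1. Introduction

The accuracy with which a derivative can be estimated in real time depends on what is known about the signal and the noise. A bound $L$ on the signal's second derivative often follows from physical constraints. The size of the noise is harder to predict, and so is its nature: it may be persistent and small, or rare and large.

Linear differentiators have to be tuned to the noise (Vasiljevic and Khalil, 2008). The sliding-mode differentiator of Levant (1998) needs only $L$. It is exact without noise, and its error is of order $\sqrt{NL}$ under noise of amplitude $N$. Seeber and Haimovich (2023) determined the best constant. They showed that no causal exact differentiator has a worst-case error below $2\sqrt{2NL}$, and their main result, Theorem 5.1, provides a differentiator that attains this value for all $N$ at once. For sampling period $\Delta$, their Theorem 7.1 places the error in the band $2\sqrt{2NL}\pm L\Delta/2$.

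Optimal differentiators have since been obtained with Lipschitz continuous output (Aldana-López et al., 2025), and for second and arbitrary differentiation order (Seeber and Haimovich, 2025, 2026). All of these optimality results concern uniformly bounded noise. Filtering differentiators (Levant and Livne, 2020) tolerate unbounded noise with small integrals, but their guarantees concern the order of the error rather than the best constant.

The restriction to bounded noise matters. A sufficiently short noise pulse of height $H$ ending at time $t$ causes an error of at least $H/t$ in the differentiator of Seeber and Haimovich (2023). Its worst-case error is thus infinite under outliers and under noise of bounded energy. Designing a separate differentiator for each noise model would require knowing which model applies.

This paper shows that such knowledge is unnecessary. To every class $\mathcal E$ of noise signals that is defined through the amplitude distribution, a time $\theta(\mathcal E)$ is assigned. Every causal exact differentiator has a worst-case error of at least $2L\theta(\mathcal E)$, and *one differentiator attains this value for all such classes*. The bound $2\sqrt{2NL}$ is the special case of bounded noise. The analogous statement for signals with bounded third derivative is shown to be false. For sampled measurements, the error band mentioned above is replaced by the exact optimal value, also in the presence of outliers.

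The differentiator selects a common point of a family of intervals. This device is classical: see the extension formula of McShane (1934) and the adaptive estimator of Goldenshluger and Nemirovski (1997). The role of pairs of classes in adaptation is emphasized by Cai and Low (2005). The new step is the proof that the intervals intersect without being enlarged, which amounts to subadditivity of $\theta$. It uses quadratic splines that may switch infinitely often, like the optimal trajectories of Fuller (1963).

Section 2 states the problem, and Section 3 derives performance limits. Section 4 studies the splines. The main Theorem 5.1 is stated and proved in Section 5. Section 6 treats sampled measurements, and Section 7 concludes.

**Notation:** $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $x_+=\max\{x,0\}$. Lebesgue measure is written as $\operatorname{meas}$. Dots denote derivatives; primes only distinguish variables.

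## 2. Preliminaries and Problem Statement

### 2.1 Signals and noise classes

Fix $L>0$. Let $\mathcal F_L$ be the set of differentiable functions $f:\mathbb R_{\ge0}\to\mathbb R$ whose derivative has Lipschitz constant at most $L$. Let $\mathcal F_L^R$ be the subset with $|f(0)|\le R$ and $|\dot f(0)|\le R$. The measurement is $u=f+\eta$, with $f\in\mathcal F_L$ and measurable $\eta:\mathbb R_{\ge0}\to\mathbb R$.

The *amplitude distribution* of $\eta$ is
$$
\mu_\eta(\lambda)=\operatorname{meas}\{s\ge0:|\eta(s)|>\lambda\}\in[0,\infty],\qquad\lambda\ge0 .
$$
No randomness is involved in this notion.

**Definition 2.1.** A *noise class* is a nonempty set $\mathcal E$ of measurable functions such that $\eta\in\mathcal E$ and $\mu_\xi\le\mu_\eta$ imply $\xi\in\mathcal E$.

Two examples are
$$
\mathcal E_{N,\delta}=\{\eta:\mu_\eta(N)\le\delta\},\qquad
\mathcal E^p_N=\{\eta:\|\eta\|_{L^p}\le N\},
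$$
with $N,\delta\ge0$ and $0<p<\infty$. The first consists of noise bounded by $N$ apart from outliers of total duration $\delta$, so that $\mathcal E_{N,0}$ is the class of essentially bounded noise with bound $N$. Balls of Lorentz and Orlicz spaces are noise classes, and so are arbitrary unions and intersections of noise classes.

### 2.2 Worst-case error, exactness, and robustness

The following notions are those of Seeber and Haimovich (2023), with a general noise class in place of bounded noise.

A *differentiator* $\mathcal D$ maps each measurable $u$ to a function $y=\mathcal Du:\mathbb R_{\ge0}\to\mathbb R$. It is *causal* if $y(t)$ depends only on the restriction of $u$ to $[0,t]$. Its worst-case error from time $t$ is
$$
M^{L,R}_{\mathcal E}(t)=\sup_{f\in\mathcal F_L^R,\ \eta\in\mathcal E}\ \sup_{s\ge t}\big|\dot f(s)-[\mathcal D(f+\eta)](s)\big| .
$$

**Definition 2.2.** A differentiator is

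- *exact in finite time* if for each $R$ there is $t_R$ such that $\mathcal Df=\dot f$ on $[t_R,\infty)$ for all $f\in\mathcal F_L^R$;
- *exact from the beginning* if $\mathcal Df=\dot f$ on $(0,\infty)$ for all $f\in\mathcal F_L$;
- *robust almost from the beginning* if, for each $R$ and $t>0$, the difference $\mathcal D(f+\eta)-\mathcal Df$ tends to zero as $\sup|\eta|\to0$, uniformly on $[t,\infty)$ and in $f\in\mathcal F_L^R$.

Dividing signals and noise by $L$ reduces every statement to the case $L=1$. This normalization is used in all proofs unless another is specified.

## 3. Performance Limits and Universal Optimality

### 3.1 The masking time

The difference of two signals belongs to $\mathcal F_{2L}$. Let $\mathcal H$ be the set of functions in $\mathcal F_{2L}$ that have bounded support.

**Definition 3.1.** The *masking time* of a measurable function $\eta$ is
$$
\theta(\eta)=\sup\Big\{\frac{|\dot h(0)|}{2L}:h\in\mathcal H,\ \mu_h\le\mu_\eta\Big\}.
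$$
That of a noise class is $\theta(\mathcal E)=\sup_{\eta\in\mathcal E}\theta(\eta)$. Equivalently, $2L\theta(\mathcal E)=\sup\{|\dot h(0)|:h\in\mathcal H\cap\mathcal E\}$.

The next lemma allows this quantity to be estimated.

**Lemma 3.2.** Let $h\in\mathcal F_{2L}$ and $|\dot h(0)|\ge2L\tau\ge0$. Then, for all $\lambda\ge0$,
$$
\operatorname{meas}\{s\in[0,\tau]:|h(s)|>\lambda\}\ge\tau-\sqrt{2\lambda/L}.
$$

*Proof.* After a change of sign, $\dot h(s)\ge2(\tau-s)$. Thus $h$ increases on $[0,\tau]$, and the subset where $|h|\le\lambda$ is empty or an interval $[a,b]$. In the latter case, $2\lambda\ge(\tau-a)^2-(\tau-b)^2\ge(b-a)^2$. ∎

**Proposition 3.3.** The following statements hold.

a) Every measurable $\eta$ satisfies
$$
\inf_{\lambda\ge0}\big(\mu_\eta(\lambda)+\sqrt{\lambda/L}\big)\le\theta(\eta)\le\inf_{\lambda\ge0}\big(\mu_\eta(\lambda)+\sqrt{2\lambda/L}\big).
$$

b) $2L\theta(\mathcal E_{N,\delta})=2\sqrt{2NL}+2L\delta$.

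c) $2L\theta(\mathcal E^p_N)=K_p\,N^{\frac p{2p+1}}(2L)^{\frac{p+1}{2p+1}}$. Here $K_p<\infty$ is the supremum of $|\dot h(0)|$ over all $h\in\mathcal F_1$ with bounded support and $\|h\|_{L^p}\le1$.

*Proof.* The upper bound in a) follows from Lemma 3.2. If a real number $\tau\ge0$ does not exceed the left infimum, then $h(s)=(\tau-s)_+^2$ satisfies $\mu_h(\lambda)=(\tau-\sqrt\lambda)_+\le\mu_\eta(\lambda)$. Hence $\theta(\eta)\ge\tau$.

For b), let $\tau=\delta+\sqrt{2N}$. Item a) gives $\theta(\mathcal E_{N,\delta})\le\tau$. Equality is attained by $h(s)=N-(\tau-s)^2$ on $[0,\tau]$, continued monotonically to zero by two parabolic arcs.

Item c) follows from the substitution $h(s)=2La^2h_1(s/a)$ with $2La^{2+1/p}=N$. The constant is finite by a) and the inequality $\mu_\eta(\lambda)\le(\|\eta\|_{L^p}/\lambda)^p$. ∎

Lemma 4.3 below shows that the condition of bounded support may be dropped. Thus $K_p$ is the best constant in a Landau–Kolmogorov inequality on the half-line; see Magaril-Il'yaev (1983) for such inequalities.

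### 3.2 Worst-case error lower bound of exact differentiators

The argument of Seeber and Haimovich (2023, Proposition 3.3) extends to every noise class.

**Proposition 3.4.** If $\mathcal D$ is causal and exact in finite time, then $M^{L,R}_{\mathcal E}(t)\ge2L\theta(\mathcal E)$ for every noise class $\mathcal E$ and all $R,t\ge0$.

*Proof.* Take $h\in\mathcal H\cap\mathcal E$, and choose $t^*\ge\max\{t,t_R\}$ beyond the support of $h$. Define $f_\pm(s)=\pm h(t^*-s)/2$ on $[0,t^*]$, and continue these functions affinely. Both belong to $\mathcal F_L^0$.

Let $\eta=f_+-f_-$ on $[0,t^*]$ and $\eta=0$ afterwards. Then $\eta\in\mathcal E$. Causality and exactness give $[\mathcal D(f_-+\eta)](t^*)=\dot f_+(t^*)$, which differs from $\dot f_-(t^*)$ by $|\dot h(0)|$. ∎

**Definition 3.5.** A causal differentiator that is exact in finite time is *universally optimal* if, for every noise class $\mathcal E$, there is a time $t$ such that $M^{L,R}_{\mathcal E}(t)=2L\theta(\mathcal E)$ for all $R\ge0$.

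### 3.3 Limits of simultaneous optimality

Optimality for two classes can be incompatible. The first restriction concerns the convergence time.

**Proposition 3.6.** Let $\mathcal D$ be causal, let $N,\delta>0$, and let $\delta<t<\delta+\sqrt{2N/L}$. For sufficiently large $R$,
$$
M^{L,R}_{\mathcal E_{N,0}}(t)+M^{L,R}_{\mathcal E_{0,\delta}}(t)>2\sqrt{2NL}+2L\delta .
$$

*Proof.* Put $\ell=t-\delta$ and $v=2N/\ell+\ell$, so that $v>2\sqrt{2N}>2\ell$. The function
$$
h(s)=-N+v(s-\delta)-(s-\delta)^2
$$
increases from $-N$ to $N$ on $[\delta,t]$. Let $f_\pm(s)=\pm h(t-s)/2$. Let $u=f_-$ on $[0,t-\delta]$ and $u=f_+$ on $(t-\delta,t]$.

Up to time $t$, this input arises from $f_+$ with noise in $\mathcal E_{N,0}$, and also from $f_-$ with noise in $\mathcal E_{0,\delta}$. The two errors at time $t$ therefore sum to at least $\dot h(0)=v+2\delta$. ∎

The second restriction shows that universal optimality does not extend to all differentiation orders.

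**Proposition 3.7.** Consider instead signals whose second derivative has Lipschitz constant at most $L$, with $R$ also bounding $|\ddot f(0)|$, and let $N>0$. Among causal estimators of $\dot f$ that are exact in finite time, none minimizes $\sup_R\lim_{t\to\infty}M^{L,R}_{\mathcal E}(t)$ both for $\mathcal E=\mathcal E_{N,0}$ and for all $\mathcal E=\mathcal E_{0,\delta}$.

*Proof.* Scale time and amplitude so that $L=12$ and $N=1$. Two exact estimators are constructed first. Both return $\dot g(t)$ whenever $u$ coincides on $[0,t]$ with an admissible signal $g$.

Otherwise, for $t\ge3/2$, the first returns $\frac83u(t)-3u(t-\frac12)+\frac13u(t-\frac32)$. This formula has noise gain $6$, and its truncation error is at most one eighth of the bound on the third derivative. Applying this estimate to $g-f$ in the first case and to $f$ in the second gives an error of at most $6+24/8=9$ for $\mathcal E_{N,0}$.

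The second estimator otherwise returns $\dot g(t)$ for any admissible $g$ that equals $u$ on $[0,t]$ outside a set of measure at most $\delta$. Unspecified outputs are set to zero. For noise in $\mathcal E_{0,\delta}$ and $t\ge3\delta$, the function $g-f$ has infinitely many zeros in $[t-3\delta,t]$. Its first two derivatives then also have zeros there, so the error is at most $24(3\delta)^2=216\delta^2$.

Now let $\psi(s)=-1+9s-12s^2+4s^3$ for $s\le3/2$. Continue it by repeated reflection of the piece between its stationary points $1/2$ and $3/2$. Then $|\psi|\le1$ on $\mathbb R_{\ge0}$, the first two derivatives are bounded there, and $|\psi^{(3)}|=2L$ almost everywhere.

Use $h(s)=\psi(s-\delta)$ in the preceding proof. For some $R$ and every $t>\delta$, the two errors of any causal estimator sum to at least $\dot\psi(-\delta)>9+24\delta$. This exceeds $9+216\delta^2$ when $\delta<1/9$. ∎

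## 4. Splines with Least Amplitude Distribution

This section identifies a family of splines that determines the masking time. Throughout it, $L=1$.

### 4.1 Construction and amplitude distribution

Let $\tau>0$, and let $A=(A_1,A_2,\dots)$ be a nonincreasing nonnegative sequence with $A_1\le\tau^2$. Put
$$
s_0=0,\qquad s_1=\tau,\qquad s_{k+1}=s_k+\sqrt{2(A_k+A_{k+1})}\quad(k\ge1).
$$
Define $\varphi_{\tau,A}(s)=A_1-(s-\tau)^2$ on $[0,\tau]$ and, for $k\ge1$,
$$
(-1)^{k-1}\varphi_{\tau,A}(s)=
\begin{cases}
A_k-(s-s_k)^2&\text{on the first half of }[s_k,s_{k+1}],\\
(s-s_{k+1})^2-A_{k+1}&\text{on the second half.}
\end{cases}
$$
If $(s_k)$ converges, set $\varphi_{\tau,A}=0$ from its limit onwards.

This function belongs to $\mathcal F_2$ and has initial slope $2\tau$. It is monotone on each $[s_{k-1},s_k]$, vanishes at $z_k=s_k-\sqrt{A_k}$, and reaches the peak $(-1)^{k-1}A_k$ at $s_k$.

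Let $\mathcal A$ be the set of all nonincreasing nonnegative sequences with $\sum_k\sqrt{A_k}<\infty$. Splines built from such sequences belong to $\mathcal H$. Write $A^+=(A_2,A_3,\dots)$ and $A\wedge a=(\min\{A_k,a\})_{k\ge1}$.

For $0\le\lambda<a$ and $0\le b\le a$, define
$$
\begin{aligned}
q(a,b,\lambda)&=\max_{\nu\in[\lambda,a]}\big(\sqrt{a-\nu}+\sqrt{b+\nu}\big),\\
d(a,b,\lambda)&=q(a,b,\lambda)-\sqrt{b+\lambda},\\
\beta(a,\lambda)&=\sqrt{a+\lambda}-\sqrt{a-\lambda}=\frac{2\lambda}{\sqrt{a+\lambda}+\sqrt{a-\lambda}} .
\end{aligned}\tag{1}
$$
The maximum is attained at $\nu=\max\{\lambda,(a-b)/2\}$. Consequently,
$$
d(a,b,\lambda)=
\begin{cases}
\sqrt{a-\lambda}&\text{if }\lambda\ge(a-b)/2,\\
\sqrt{2(a+b)}-\sqrt{b+\lambda}&\text{otherwise.}
\end{cases}\tag{2}
$$
In both cases, $d\ge\sqrt{a-\lambda}$ and $q\le\sqrt{2(a+b)}$. The function $q$ is nondecreasing in $a$ and $b$, and $\beta$ is nonincreasing in $a$.

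Suppose that $A_k>\lambda$. By (2), the part of $[z_k,z_{k+1}]$ on which $|\varphi_{\tau,A}|>\lambda$ is the interval
$$
\big(s_k-\sqrt{A_k-\lambda},\ s_k+d(A_k,A_{k+1},\lambda)\big).\tag{3}
$$
This motivates defining, for $A\in\mathcal A$ and $\lambda\ge0$,
$$
G_A(\lambda)=-\sqrt{A_1+\lambda}+\sum_{k:\,A_k>\lambda}\Big(\sqrt{A_k-\lambda}+d(A_k,A_{k+1},\lambda)\Big).
$$

**Lemma 4.1.** Let $A\in\mathcal A$.

a) If $A_1\le\tau^2/2$, then $\mu_{\varphi_{\tau,A}}=(\tau+G_A)_+$.

b) $G_A$ is nonincreasing. Moreover, $G_A(\lambda)\ge-\sqrt{\min\{A_1,\lambda\}+\lambda}$, with equality for $\lambda\ge A_1$.

c) If $\lambda<A_1$, then $G_A(\lambda)=q(A_1,A_2,\lambda)-\beta(A_1,\lambda)+G_{A^+}(\lambda)$.

d) If $\lambda<a$, then $G_{A\wedge a}(\lambda)\le G_A(\lambda)$.

*Proof.* By (3), the sum in $G_A$ is the time after $z_1$ during which the spline exceeds $\lambda$ in magnitude. This shows that $G_A$ is nonincreasing. The corresponding time before $z_1$ is $(\tau-\sqrt{A_1+\lambda})_+$. If the sum is nonempty and $A_1\le\tau^2/2$, then $\tau>\sqrt{A_1+\lambda}$. Item a) follows.

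For $\lambda\ge A_1$, the sum is empty. For $\lambda<A_1$, one has $G_A(\lambda)\ge-\beta(A_1,\lambda)\ge-\sqrt{2\lambda}$. This completes b). Separating the first summand gives c).

For d), let $n$ be the number of entries of $A$ that exceed $a$, and apply c) $n$ times to both sequences. The remaining tails agree, and $q-\beta$ is nondecreasing in both peak values. ∎

### 4.2 Comparison with arbitrary functions

**Lemma 4.2.** Let $h\in\mathcal F_2$ and $|\dot h(0)|\ge2\tau>0$. There is a nonincreasing nonnegative sequence $A$ with $A_1\le\tau^2$ and $|\varphi_{\tau,A}|\le|h|$ on $\mathbb R_{\ge0}$.

*Proof.* Assume $\dot h(0)>0$ and write $\varphi=\varphi_{\tau,A}$. The entries are chosen successively so that $|\varphi|\le|h|$ on $[0,z_k]$ and, unless $A_k=0$,
$$
(-1)^{k-1}h(z_k)\ge0,\qquad(-1)^{k-1}\dot h(z_k)\ge2\sqrt{A_k}.\tag{4}
$$
If $A_k=0$, all later entries are set to zero and the construction ends.

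Let $z_1$ be the first point of $[0,\tau]$ at which $h\ge0$, or $z_1=\tau$ if there is none. Set $A_1=(\tau-z_1)^2$. On $[0,\tau]$, one has $\dot h(s)\ge2(\tau-s)=\dot\varphi(s)$, which gives (4) if $A_1>0$. If $z_1>0$, then $h(z_1)\le0=\varphi(z_1)$, and hence $h\le\varphi\le0$ on $[0,z_1]$.

Suppose next that (4) holds with $a=A_k>0$. By symmetry, take $k$ odd. Since $\ddot h\ge-2$,
$$
h(s)\ge a-(s-s_k)^2\qquad\text{for }s\ge z_k.\tag{5}
$$
A choice $A_{k+1}=b\in[0,a]$ gives $z_{k+1}=s_k+\sqrt{2(a+b)}-\sqrt b$. By continuity, every point of $[s_k+\sqrt a,\,s_k+\sqrt{2a}]$ can be obtained in this way. If $h$ has a zero in this interval, choose $b$ so that $z_{k+1}$ is the first such zero. Otherwise choose $b=0$. In either case, (5) and continuity give $h(z_{k+1})\ge0$.

Let $\bar s=(s_k+s_{k+1})/2\le z_{k+1}$. On $[z_k,\bar s]$, inequality (5) says that $h\ge\varphi$. On $[\bar s,z_{k+1}]$, the function $h-\varphi$ is concave and nonnegative at both ends. Thus $h\ge\varphi\ge0$ on $[z_k,z_{k+1}]$. If $b>0$, both functions vanish at $z_{k+1}$, so $\dot h(z_{k+1})\le\dot\varphi(z_{k+1})=-2\sqrt b$. This is (4) for $k+1$.

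Finally, $(z_k)$ and $(s_k)$ have the same finite or infinite limit, so the comparison holds everywhere. ∎

The spline just obtained may have arbitrarily long support. Comparing distributions instead of values removes this defect.

**Lemma 4.3.** Let $h\in\mathcal F_2$, $|\dot h(0)|\ge2\tau>0$, and $T\ge(2+\sqrt3)\tau$. There is $B\in\mathcal A$ with $B_1\le\tau^2/2$ such that, for all $\lambda\ge0$,
$$
\mu_{\varphi_{\tau,B}}(\lambda)\le\operatorname{meas}\{s\in[0,T]:|h(s)|>\lambda\}.
$$

*Proof.* By Lemma 4.2, it suffices to treat $h=\varphi_{\tau,A}$. Set
$$
B_1=\min\{A_1,\tau^2/2\},\qquad B_{k+1}=\min\{A_{k+1},B_k/3\}.
$$
The support of $\varphi_{\tau,B}$ ends no later than
$$
\tau+\sqrt{8/3}\,\sum_k\sqrt{B_k}\le\tau+\frac{2\tau}{\sqrt3-1}=(2+\sqrt3)\tau\le T .
$$

Consider first $\lambda\ge B_1$. If $B_1=\tau^2/2$, then $|\varphi_{\tau,B}|\le\lambda$ everywhere. Otherwise the two splines agree on $[0,\tau]$, and $|\varphi_{\tau,B}|\le\lambda$ afterwards. The claim holds in both cases.

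Now let $0<\lambda<B_1$, and let $n$ be the last index with $B_n>\lambda$. Denote by $e_A$ and $e_B$ the right endpoints in (3), with $k=n$, for the two splines. One has
$$
d(B_n,B_{n+1},\lambda)\le d(A_n,A_{n+1},\lambda).
$$
If $B_{n+1}=A_{n+1}$, this follows from monotonicity in the first argument. Otherwise $B_{n+1}=B_n/3\le\lambda$, and by (2) the left side equals $\sqrt{B_n-\lambda}\le\sqrt{A_n-\lambda}$. The peak times are nondecreasing in the entries of the sequence, so $e_B\le e_A$. Also $e_B\le T$.

Before its respective endpoint, each spline meets the band $[-\lambda,\lambda]$ only on its first $n$ monotone pieces. On the $k$th piece, $(-1)^{k-1}\varphi_{\tau,A}$ passes the value $x$ with speed
$$
2\sqrt{A_1-x}\quad(k=1),\qquad2\sqrt{\min\{A_k-x,\ A_{k-1}+x\}}\quad(k\ge2).
$$
The speeds of $\varphi_{\tau,B}$ are no larger, and each of its first $n$ pieces crosses the whole band. Hence $\varphi_{\tau,A}$ spends no more time in the band during $[0,e_B]$ than $\varphi_{\tau,B}$ does. Since $|\varphi_{\tau,B}|\le\lambda$ after $e_B$, the claim follows.

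The case $\lambda=0$ is obtained by letting $\lambda$ decrease to zero. ∎

## 5. A Universally Optimal Robust Exact Differentiator

### 5.1 Proposed differentiator

Fix a parameter $c\ge8$ and a window length $\overline T\in(0,\infty]$. For $t>0$, let $T=\min\{t,\overline T\}$. For a function $\xi$, let $\xi_t$ equal $\xi$ on $[t-T,t]$ and zero elsewhere.

A pair $(g,r)\in\mathcal F_L\times\mathbb R_{\ge0}$ is a *candidate* at time $t$ if
$$
\theta\big((u-g)_t\big)\le r<T/c,\tag{6a}
$$
or if
$$
|(u-g)_t|\le Lr^2/2\ \text{ almost everywhere}\quad\text{and}\quad r<(1-1/c)\,T.\tag{6b}
$$
The second alternative only serves to speed up convergence under bounded noise. With supremum and infimum taken over all candidates, the output is
$$
y(t)=\frac12\Big[\sup_{(g,r)}\big(\dot g(t)-2Lr\big)+\inf_{(g,r)}\big(\dot g(t)+2Lr\big)\Big].\tag{6c}
$$
If $t=0$ or no candidate exists, set $y(t)=0$.

The following main theorem is proved in Section 5.3.

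**Theorem 5.1.** Let $L>0$, $c\ge8$, and $\overline T\in(0,\infty]$. The differentiator (6) has the following properties.

a) It is well defined for every measurable input. It is causal, exact from the beginning, and robust almost from the beginning.

b) For every $f\in\mathcal F_L$ and every measurable $\eta$, the output for $u=f+\eta$ satisfies
$$
|y(t)-\dot f(t)|\le2L\,\theta(\eta_t)\qquad\text{whenever }\min\{t,\overline T\}>c\,\theta(\eta_t).
$$

c) For every noise class $\mathcal E$ and every $R\ge0$,
$$
M^{L,R}_{\mathcal E}(t)=2L\,\theta(\mathcal E)\qquad\text{whenever }\min\{t,\overline T\}>c\,\theta(\mathcal E).
$$
In particular, the differentiator is universally optimal if $\overline T=\infty$.

d) For all $N,R\ge0$, the equality $M^{L,R}_{\mathcal E_{N,0}}(t)=2\sqrt{2NL}$ holds as soon as $\min\{t,\overline T\}>\frac c{c-1}\sqrt{2N/L}$.

**Remark 5.2.** By Proposition 3.3, the choice $\overline T=\infty$ yields the optimal errors
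$$
2\sqrt{2NL}+2L\delta\qquad\text{and}\qquad K_p\,N^{\frac p{2p+1}}(2L)^{\frac{p+1}{2p+1}}
$$
for all classes $\mathcal E_{N,\delta}$ and $\mathcal E^p_N$, without knowledge of $N$, $\delta$, or $p$. For finite $\overline T$, item b) involves only the noise in the current window. It therefore also covers recurring outliers and noise of bounded average power.

**Remark 5.3.** The differentiator of Seeber and Haimovich (2023) satisfies d) with the factor $1$ in place of $c/(c-1)$. Given c), however, no factor $c'<c/(c-1)$ is possible. Indeed, fix a finite $t\in(0,\overline T]$. Since $1/c+1/c'>1$, there are $\delta<t/c$ and $N$ with $\sqrt{2N/L}<t/c'$ and $\delta+\sqrt{2N/L}>t$. Both optimal errors would then hold at time $t$, contrary to Proposition 3.6.

### 5.2 Subadditivity of the masking time

In this subsection, $L=1$. The aim is to show that the masking times of two noise signals add up to a bound on the slope that their sum can hide.

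An upper bound on $\theta(\xi)$ means that every spline with a larger initial slope violates the distribution of $\xi$ at some level. To record such violations, a set $P\subset\mathbb R_{\ge0}\times\mathbb R$ is said to *exclude* $B\in\mathcal A$ if $x<G_B(\lambda)$ for some $(\lambda,x)\in P$.

**Lemma 5.4.** Let $A\in\mathcal A$. Suppose that each of the sets $P$ and $P'$ excludes every $B\in\mathcal A$ with $B_1\le A_1$. Then
$$
I(A,P,P'):=\inf_{(\lambda,x)\in P,\ (\lambda',x')\in P'}\big(x+x'-G_A(\lambda+\lambda')\big)\le0 .
$$

*Proof.* It is shown by induction on $n$ that $I(A,P,P')\le\sqrt{A_n}$ for all triples satisfying the assumption. The claim follows because $A_n\to0$.

Both sets exclude the zero sequence, so they contain points with $x<-\sqrt\lambda$ and $x'<-\sqrt{\lambda'}$. By Lemma 4.1b),
$$
I\le-\sqrt\lambda-\sqrt{\lambda'}+\sqrt{A_1+\lambda+\lambda'}\le\sqrt{A_1}.
$$
This is the case $n=1$.

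For the induction step, assume $I\ge0$, since otherwise there is nothing to prove. It suffices to construct sets $\tilde P,\tilde P'$ that satisfy the assumption for $A^+$ and for which
$$
I(A,P,P')\le I(A^+,\tilde P,\tilde P').\tag{7}
$$
Along with each of its points $(\lambda,x)$, add to $P$ all points $(\bar\lambda,x)$ with $\bar\lambda>\lambda$, and do the same for $P'$. This leaves $I$ unchanged, because $G_A$ is nonincreasing.

*Step 1: A lower bound on the first peak.* Let
$$
J=\big\{a\ge0:\ x<-\sqrt{a+\lambda}\ \text{ for some }(\lambda,x)\in P\text{ with }\lambda\ge a\big\}.
$$
This set is an interval containing $0$. It has no largest element, since $a$ and $\lambda$ may both be increased slightly. Thus $J=[0,\alpha)$ with $0<\alpha\le\infty$. Define $J'=[0,\alpha')$ from $P'$ in the same way.

For $a\in J$ and $a'\in J'$, the associated points satisfy
$$
\sqrt{a+\lambda}+\sqrt{a'+\lambda'}<-x-x'\le-G_A(\lambda+\lambda')\le\sqrt{A_1+\lambda+\lambda'} .
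$$
Square this inequality, use $(a+\lambda)(a'+\lambda')\ge4aa'$, and let $a\to\alpha$ and $a'\to\alpha'$. The result is
$$
A_1\ge\alpha+\alpha'+4\sqrt{\alpha\alpha'}.\tag{8}
$$
In particular, $\alpha,\alpha'<A_1$. By symmetry, assume $\alpha'\le\alpha$.

Every sequence in $\mathcal A$ with first entry $\alpha$ is excluded by some point of $P$. That point must have $\lambda<\alpha$, since otherwise Lemma 4.1b) would give $\alpha\in J$. The same holds for $\alpha'$ and $P'$.

*Step 2: Removal of the first peak.* Put $b=\min\{A_2,\alpha\}$ and
$$
\begin{aligned}
\tilde P&=\big\{\big(\lambda,\ x+\beta(\alpha,\lambda)-q(\alpha,b,\lambda)\big):(\lambda,x)\in P,\ \lambda<\alpha\big\},\\
\tilde P'&=\big\{\big(\lambda',\ x'+\beta(\alpha',\lambda')-\sqrt{3\alpha'}\big):(\lambda',x')\in P',\ \lambda'<\alpha'\big\}.
\end{aligned}
$$
Let $B\in\mathcal A$ with $B_1\le A_2$. The sequence consisting of $\alpha$ followed by $B\wedge\alpha$ is excluded by some $(\lambda,x)\in P$ with $\lambda<\alpha$. Lemma 4.1c) and d) give
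$$
x+\beta(\alpha,\lambda)<q(\alpha,\min\{B_1,\alpha\},\lambda)+G_{B\wedge\alpha}(\lambda)\le q(\alpha,b,\lambda)+G_B(\lambda).
$$
Hence $\tilde P$ excludes $B$.

Next let $C=B\wedge(\alpha'/3)$. The sequence consisting of $\alpha'$ followed by $C$ is excluded by some $(\lambda',x')\in P'$ with $\lambda'<\alpha'$, so that
$$
x'+\beta(\alpha',\lambda')<q(\alpha',C_1,\lambda')+G_C(\lambda').\tag{9}
$$
If $C=B$ or $\lambda'<\alpha'/3$, the right side is at most $\sqrt{8\alpha'/3}+G_B(\lambda')$, using Lemma 4.1d) in the latter case. Otherwise $C_1=\alpha'/3\le\lambda'$. By (2) and Lemma 4.1b), the right side of (9) then equals $\sqrt{\alpha'-\lambda'}$. The Cauchy–Schwarz inequality and Lemma 4.1b) give
$$
\sqrt{\alpha'-\lambda'}\le\sqrt{3\alpha'}-\sqrt{2\lambda'}\le\sqrt{3\alpha'}+G_B(\lambda').
$$
In every case, $\tilde P'$ excludes $B$.

*Step 3: Proof of (7).* Let $\lambda<\alpha$ and $\lambda'<\alpha'$. Then $\lambda+\lambda'<A_1$ by (8). In view of Lemma 4.1c), inequality (7) follows from the two estimates
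$$
\beta(A_1,\lambda+\lambda')\le\beta(\alpha,\lambda)+\beta(\alpha',\lambda'),\tag{10}
$$
$$
q(A_1,A_2,\lambda+\lambda')\ge q(\alpha,b,\lambda)+\sqrt{3\alpha'}.\tag{11}
$$
For (10), use the fraction in (1). Since $A_1\ge\alpha+\alpha'$, the denominator on the left is at least as large as each denominator on the right.

For (11), let $\nu=\max\{\lambda,(\alpha-b)/2\}$ and
$$
U=\sqrt{\alpha-\nu},\qquad V=\sqrt{b+\nu},\qquad w=\tfrac12\sqrt{3\alpha'},\qquad\bar\nu=\nu+2Vw+w^2 .
$$
Then $U+V=q(\alpha,b,\lambda)\le2\sqrt\alpha$. Since $V^2\ge\alpha/2\ge\alpha'/2$, one has $2Vw\ge\sqrt{3/2}\,\alpha'>\lambda'$, and hence $\bar\nu\ge\lambda+\lambda'$. Moreover, $A_2+\bar\nu\ge(V+w)^2$. By (8),
$$
\begin{aligned}
A_1-\bar\nu-(U+w)^2&\ge\alpha'+4\sqrt{\alpha\alpha'}-2(U+V)w-2w^2\\
&\ge(4-2\sqrt3)\sqrt{\alpha\alpha'}-\tfrac12\alpha'\ \ge\ 0 ,
\end{aligned}
$$
because $4-2\sqrt3>1/2$ and $\alpha\ge\alpha'$. Thus $\bar\nu$ is admissible in the maximum defining $q(A_1,A_2,\lambda+\lambda')$, and it yields a value of at least $U+V+2w$. This proves (11). ∎

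**Proposition 5.5.** Let $h\in\mathcal F_2$, and let $\xi_1,\xi_2$ be measurable with $|h|\le|\xi_1|+|\xi_2|$ on $[0,T]$. If $T>(2+\sqrt3)\big(\theta(\xi_1)+\theta(\xi_2)\big)$, then
$$
|\dot h(0)|\le2\theta(\xi_1)+2\theta(\xi_2).
$$

*Proof.* Otherwise there are $\tau_i>\theta(\xi_i)$ and $\tau>\tau_1+\tau_2$ with $2\tau\le|\dot h(0)|$ and $(2+\sqrt3)\tau\le T$. Let
$$
P_i=\big\{\big(\lambda,\ \mu_{\xi_i}(\lambda)-\tau_i\big):\lambda\ge0,\ \mu_{\xi_i}(\lambda)<\infty\big\}.
$$

Each $P_i$ excludes every $B\in\mathcal A$. To see this, put $C=B\wedge(\tau_i^2/2)$. Since $\tau_i>\theta(\xi_i)$, there is $\lambda$ with $\mu_{\xi_i}(\lambda)<\mu_{\varphi_{\tau_i,C}}(\lambda)$. The right side is positive, so it equals $\tau_i+G_C(\lambda)$ by Lemma 4.1a). This settles the case $C=B$. If $C\ne B$, then $|\varphi_{\tau_i,C}|\le\tau_i^2/2$. Hence $\lambda<\tau_i^2/2$, and Lemma 4.1d) gives $G_C(\lambda)\le G_B(\lambda)$.

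On the other hand, Lemmata 4.3 and 4.1a) provide $A\in\mathcal A$ such that, for all $\lambda,\lambda'\ge0$,
$$
\tau+G_A(\lambda+\lambda')\le\operatorname{meas}\{s\in[0,T]:|h(s)|>\lambda+\lambda'\}\le\mu_{\xi_1}(\lambda)+\mu_{\xi_2}(\lambda').
$$
Therefore $I(A,P_1,P_2)\ge\tau-\tau_1-\tau_2>0$, contradicting Lemma 5.4. ∎

### 5.3 Proof of the Main Theorem 5.1

Fix $t>0$. It is first shown that any two candidates $(g_1,r_1)$ and $(g_2,r_2)$ satisfy
$$
|\dot g_1(t)-\dot g_2(t)|\le2r_1+2r_2.\tag{12}
$$
Assume $r_1\ge r_2$. On $[0,T]$, set $h(s)=(g_1-g_2)(t-s)$ and $\xi_i(s)=(u-g_i)(t-s)$. Continue $h$ affinely and $\xi_i$ by zero. Then $h\in\mathcal F_2$, and $|h|\le|\xi_1|+|\xi_2|$ on $[0,T]$. Each of (6a) and (6b) implies $\theta(\xi_i)\le r_i$, the latter by Proposition 3.3a). Three cases are distinguished.

*Case 1: $r_1<T/c$.* Since $c>2(2+\sqrt3)$, Proposition 5.5 gives (12).

*Case 2: $r_2<T/c\le r_1$.* The first candidate satisfies (6b). Take any $\tau_2\in(r_2,T/c)$ and put $\tau=r_1+\tau_2<T$. By Proposition 3.3a), there is $\lambda$ with $\mu_{\xi_2}(\lambda)+\sqrt\lambda<\tau_2$. In particular, $\sqrt\lambda<r_1$, and so
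$$
\begin{aligned}
\operatorname{meas}\{s\in[0,\tau]:|h(s)|>r_1^2/2+\lambda\}&\le\mu_{\xi_2}(\lambda)<\tau-r_1-\sqrt\lambda\\
&\le\tau-\sqrt{r_1^2+2\lambda}.
\end{aligned}
$$
Lemma 3.2 forces $|\dot h(0)|<2\tau$. Letting $\tau_2\to r_2$ gives (12).

*Case 3: $r_2\ge T/c$.* Both candidates satisfy (6b), so $|h|\le(r_1^2+r_2^2)/2$ on $[0,T]$. Taylor's formula on $[0,r_1]$ gives
$$
|\dot h(0)|\le\frac{r_1^2+r_2^2}{r_1}+r_1\le2r_1+r_2 .
$$

If candidates exist, then (12) shows that the supremum in (6c) does not exceed the infimum and that both are finite. Consequently,
$$
|y(t)-\dot g(t)|\le2r\qquad\text{for every candidate }(g,r).\tag{13}
$$

**Item b).** The pair $(f,\theta(\eta_t))$ satisfies (6a), so (13) applies.

**Item a).** The output is well defined by the above, and it depends only on $u$ in $[t-T,t]$. Exactness is item b) with $\eta=0$. Robustness follows from b), because $\theta(\eta_s)\le\sqrt{2\sup|\eta|}$ for all $s>0$.

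**Item c).** Every $\eta\in\mathcal E$ satisfies $\theta(\eta_s)\le\theta(\mathcal E)$. Thus b) gives the upper bound at every time $s\ge t$. Proposition 3.4 gives the lower bound, and it also covers classes with $\theta(\mathcal E)=\infty$.

**Item d).** The pair $(f,\sqrt{2N})$ satisfies (6b) at every time $s\ge t$. The claim follows from (13) and Propositions 3.3b) and 3.4. ∎

## 6. Sample-Based Optimal Differentiation

Suppose now that the estimate $y_k$ of $\dot f(k\Delta)$ may depend only on $u(0),u(\Delta),\dots,u(k\Delta)$, where $\Delta>0$. Even without noise, the worst-case error is then at least $L\Delta/2$ (Seeber and Haimovich, 2023). Following that paper, a sample-based differentiator is *quasi-exact in finite time* if, for each $R$, its noise-free error over $\mathcal F_L^R$ is at most $L\Delta/2$ from some step $k_R$ onwards. It is *quasi-exact from the beginning* if $k_R=1$ works for all $R$.

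Let $M^{L,R}_{N,m}(k\Delta)$ be the worst-case error from step $k$ onwards, over $\mathcal F_L^R$ and over all noise with at most $m$ samples exceeding $N$ in magnitude. Define
$$
\Omega(N,m)=\min_{j\in\mathbb N}\Big(\frac{2N}{j\Delta}+Lj\Delta\Big)+\Big(2m-\frac12\Big)L\Delta .
$$
The minimum is attained at $j_N$, the least $j\in\mathbb N$ with $2N\le L\Delta^2j(j+1)$. The proofs in this section use the normalization $L=\Delta=1$.

### 6.1 Worst-case error lower bound

The next proof adapts the extremal signal used by Haimovich et al. (2022) for a known noise bound.

**Proposition 6.1.** Every sample-based differentiator that is quasi-exact in finite time satisfies $M^{L,R}_{N,m}(k\Delta)\ge\Omega(N,m)$ for all $N,R\ge0$ and $m,k\in\mathbb N_0$.

*Proof.* Put $j=j_N$ and $v=2N/j+j$. On $[0,m+j]$, let
$$
h(s)=-N+v(s-m)-(s-m)^2 .
$$
Then $h(m)=-N$ and $h(m+j)=N$. At the integers in between, $h\ge-N$ by concavity, and $h\le N$ because $v\le2N/i+i$ for all $i\in\mathbb N$.

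The final slope $w=2N/j-j$ lies in $[-1,1]$, since $j(j-1)\le2N\le j(j+1)$. Continue the function by
$$
h(m+j+i+x)=N+(-1)^iw\,x(1-x),\qquad i\in\mathbb N_0,\ x\in[0,1].
$$
Now $h\in\mathcal F_2$, $\dot h(0)=v+2m$, and $|h(i)|\le N$ for all integers $i\ge m$.

Let $0<\epsilon<1$, and let $\chi$ be a smooth function of bounded support, with values in $[0,1]$ and equal to one near zero. Since $h$ and $\dot h$ are bounded, $h_\epsilon(s)=(1-\epsilon)\chi(s/a)h(s)$ belongs to $\mathcal H$ for large $a$.

Use $h_\epsilon$ in the proof of Proposition 3.4, with a large integer $t^*$. Quasi-exactness places the output within $1/2$ of $\dot f_+(t^*)$. The error for $f_-$ is therefore at least $(1-\epsilon)(v+2m)-1/2$. Let $\epsilon\to0$. ∎

### 6.2 Proposed sample-based differentiator

Fix a window length $\overline k\in\mathbb N\cup\{\infty\}$ and an outlier limit $\overline m\in\mathbb N_0$. Set $y_0=0$. For $k\ge1$, write
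$$
K=\min\{k,\overline k\},\qquad m_k=\min\{\overline m,K-1\},\qquad u_i=u((k-i)\Delta).
$$
For $S\subseteq\{0,\dots,K\}$, let $m(S)$ be the number of omitted indices. A *candidate* is a pair $(N,S)$ with $N\ge0$,
$$
m(S)\le m_k,\qquad\text{and}\qquad j_N+m(S)+m_k\le K .
$$
The pair $(0,\{0,\dots,K\})$ is always a candidate. With $i<j$ ranging over $S$, define
$$
\begin{aligned}
v^+(N,S)&=\min_{i<j}\Big(\frac{u_i-u_j+2N}{(j-i)\Delta}+\frac{(i+j)L\Delta}2\Big),\\
v^-(N,S)&=\max_{i<j}\Big(\frac{u_i-u_j-2N}{(j-i)\Delta}-\frac{(i+j)L\Delta}2\Big).
\end{aligned}
$$
With maximum and minimum taken over all candidates, the output is
$$
y_k=\frac12\Big[\max_{(N,S)}\big(v^+(N,S)-\Omega(N,m(S))\big)+\min_{(N,S)}\big(v^-(N,S)+\Omega(N,m(S))\big)\Big].\tag{14}
$$
This is a finite computation. For fixed $\overline m$ there are $O(K^{\overline m})$ sets $S$, and for each of them a piecewise affine function of $N$ is optimized over a compact interval.

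**Theorem 6.2.** The differentiator (14) is quasi-exact from the beginning. For all $N,R\ge0$ and $m\in\{0,\dots,\overline m\}$,
$$
M^{L,R}_{N,m}(k\Delta)=\Omega(N,m)\qquad\text{whenever }\min\{k,\overline k\}\ge j_N+m+\overline m .
$$
The error bound remains valid if each window of $\overline k+1$ consecutive samples contains at most $m$ outliers.

**Remark 6.3.** With $x=\sqrt{2N/L}/\Delta$,
$$
\Omega(N,0)=2\sqrt{2NL}-\frac{L\Delta}2+L\Delta\min_{j\in\mathbb N}\frac{(j-x)^2}j .
$$
For fixed $N>0$, the optimal error thus lies within $O(\Delta^2)$ of the lower edge of the band obtained by Seeber and Haimovich (2023).

### 6.3 Proof of Theorem 6.2

Consider candidates $(N,S)$ and $(N',S')$ with $N\ge N'$, and put $n=m(S)+m(S')$. Then $j_N+n\le K$, and $S\cap S'$ contains at least $j_N+1$ of the indices $0,\dots,j_N+n$. Let $i$ be the first and $j$ the $(j_N+1)$th of these. They satisfy
$$
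i\le n,\qquad j\le j_N+n,\qquad j-i\ge j_N .
$$
Using this pair of indices in both $v^+$ and $v^-$, together with $j_N\ge j_{N'}\ge1$, gives
$$
v^+(N,S)-v^-(N',S')\le\frac{2(N+N')}{j_N}+j_N+2n\le\Omega(N,m(S))+\Omega(N',m(S')).
$$
The same bound holds for $v^+(N',S')-v^-(N,S)$. Hence the maximum in (14) does not exceed the minimum, and every candidate satisfies
$$
v^+(N,S)-\Omega(N,m(S))\le y_k\le v^-(N,S)+\Omega(N,m(S)).\tag{15}
$$

Now let $S$ consist of the indices in the window at which the actual noise is at most $N$ in magnitude. Under the stated conditions, $m_k=\overline m$ and $(N,S)$ is a candidate with $m(S)\le m$. The mean of $\dot f$ over $[k-j,k-i]$ differs from $\dot f(k)$ by at most $(i+j)/2$. Therefore
$$
v^-(N,S)\le\dot f(k)\le v^+(N,S),
$$
and (15) gives $|y_k-\dot f(k)|\le\Omega(N,m)$. The conditions persist at all later steps.

Without noise, the same argument applies to the candidate $(0,\{0,\dots,K\})$ for every $k\ge1$. It gives the error bound $\Omega(0,0)=1/2$, which is quasi-exactness from the beginning. Equality in the theorem now follows from Proposition 6.1. ∎

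## 7. Conclusion

For signals with a known bound on the second derivative, optimal exact differentiation requires no knowledge of the amplitude distribution of the noise. One causal differentiator attains the least worst-case error of all causal exact differentiators for every noise class defined through that distribution. The cost under bounded noise is an increase in convergence time that can be made arbitrarily small but cannot be removed. For sampled measurements, the optimal error of quasi-exact differentiators was determined for bounded noise with outliers.

The continuous-time differentiator is not a finite algorithm, and no continuity of its output is claimed. It remains open whether a sample-based differentiator can be optimal for all amplitude distributions at once.
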